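# ON LOWER BOUNDS OF SUMS OF DINI DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

We consider functions whose first-order Dini derivatives along finitely many given directions are finite at every point. No joint continuity or semicontinuity is assumed. We prove that a lower bound, valid everywhere, of the sum of the lower Dini derivatives in the directions $v_1,\dots,v_n$ is a lower bound of the difference quotients in the direction $v_1+\dots+v_n$. This answers Baire's question on the transport equation in every dimension.

For locally bounded functions we prove the second-order counterpart. Let $L=\partial_{u_1}^2+\dots+\partial_{u_m}^2+\partial_v$, where the vectors are constant and span the space. If $Lf\ge\alpha$ holds everywhere in the sense of lower limits of difference quotients, then it holds in the sense of distributions. In particular, in every dimension, locally bounded pointwise subsolutions of the Laplace equation are equal almost everywhere to subharmonic functions, and locally bounded pointwise solutions of the heat equation are smooth. In the second-order theorem, boundedness cannot be replaced by integrability to every finite power.

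**Keywords**: Dini directional derivatives, separately continuous functions, Baire's problem, subharmonic functions, heat equation

**2020 MSC**: main 26B05, secondary 49J52, 31B05, 35K05, 60J45

## 1. SUMS OF DINI DERIVATIVES

A Dini derivative sees a function along one line only. Accordingly, the theorems of Ivanov [8] on lower bounds of these derivatives, which extend those of Huang and Ng [7], assume upper semicontinuity only along lines. We ask whether regularity along lines is still enough when the bound concerns a sum of derivatives in several directions. The usual argument examines a point of maximum, and now such a point need not exist.

Let $X$ be an open subset of a real normed space $\mathbf E$, and let $f:X\to\mathbb R$. We write
$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}t,\qquad f'_-(x;u)=\liminf_{t\downarrow0}\frac{f(x+tu)-f(x)}t .$$
We say that $f$ has *finite Dini derivatives along* $u$ at $x$ if the four numbers $f'_\pm(x;\pm u)$ are finite.

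**Theorem 1.** *Let $v_1,\dots,v_n\in\mathbf E$, $v=v_1+\dots+v_n$, and $\alpha\in\mathbb R$. Suppose that at every $x\in X$ the function $f$ has finite Dini derivatives along $v_1,\dots,v_n$, and*
$$f'_-(x;v_1)+\dots+f'_-(x;v_n)\ge\alpha .$$
*Then $f(x+tv)-f(x)\ge\alpha t$ whenever $t\ge0$ and $[x,x+tv]\subset X$.*

We need three lemmas, which are also used in Section 2. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Recall that separately continuous functions on $\mathbb R^n$ are Borel. Sets defined by quantifying over a time variable are treated through the universal measurability of analytic sets [9], without further mention.

Call $S\subset A\subset\mathbb R^n$ *separately closed in* $A$ if $S\cap\ell$ is relatively closed in $A\cap\ell$ for every line $\ell$ parallel to a coordinate axis.

**Lemma 1.** *Let $A\subset\mathbb R^n$ be a Borel set.*

(a) *There is a countable $D\subset A$ such that every set which is separately closed in $A$ and contains $D$ has full measure in $A$.*

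(b) *There is a set $A^*$ of full measure in $A$ which is contained in every set that is separately closed in $A$ and has full measure in $A$. If $A$ is open, then $A^*=A$.*

*Proof.* (a) For $n=1$ take a countable dense subset. For $n>1$ we use induction. Put $A^s=\{z\in\mathbb R^{n-1}:(z,s)\in A\}$. For every rational interval $J$ choose a countable $Q_J\subset J$ such that $\bigcup_{q\in Q_J}A^q$ is an essential union of the family $(A^s)_{s\in J}$. By Fubini's theorem, for almost every $(z,s)\in A$ each rational interval $J\ni s$ contains some $q\in Q_J$ with $(z,q)\in A$.

Let $D$ be the union of the sets $D_q\times\{q\}$, $q\in\bigcup_JQ_J$, where $D_q$ corresponds to $A^q$. If $S\supset D$ is separately closed in $A$, then for almost every $z$ it contains all points $(z,q)\in A$ with $q\in\bigcup_JQ_J$. Taking limits in the last variable gives the claim.

(b) Put $A_0=A$. Let $A_i$ consist of those $x\in A_{i-1}$ for which every segment centred at $x$ and parallel to $e_i$ meets $A_{i-1}$ in positive length. These Borel sets have full measure in $A$. Let $S$ be separately closed and of full measure in $A$. Induction on $i$ and Fubini's theorem show that, for almost every $(x_{i+1},\dots,x_n)$, the set $S$ contains all points of $A_i$ with these last coordinates. Take $A^*=A_n$. □

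In particular, a non-strict inequality between separately continuous functions holds everywhere in an open set if it holds there almost everywhere.

Let $\gamma_t=\Sigma B_t+tb$, where $B$ is a standard Brownian motion, $\Sigma$ is a constant matrix and $b\in\mathbb R^n$. Theorem 1 uses only $\Sigma=0$. Put
$$\xi_t=x+\gamma_t,\qquad t\ge0 .$$
"Almost surely" (a.s.) refers to the product $Q$ of Lebesgue measure in $x$ and Wiener measure. For a fixed $x$ we write $\mathsf P_x$ and $\mathsf E_x$.

**Lemma 2.** *Let $f:\mathbb R^n\to\mathbb R$ be separately continuous. Then a.s. the following holds for every $c\in\mathbb R$ and every nondegenerate closed interval $I$ with rational endpoints. If $f(\xi_t)<c$ for some $t\in I$, then $f(\xi_t)<c$ throughout a nondegenerate subinterval of $I$. The same is true with $>$ in place of $<$.*

*Proof.* Fix the path $\gamma$, the interval $I$ and a rational $c$. Let $A$ be the set of $x$ such that
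$$f(x+\gamma_t)\ge c\tag{1.1}$$
for a residual set of $t\in I$. It is a Borel set [9, Theorem 16.1].

For a residual set of $t$, inequality (1.1) holds on the countable set $D$ of Lemma 1, and therefore almost everywhere on $A$. Translation is continuous for local convergence in measure. Hence, for every $t\in I$, (1.1) holds almost everywhere on $A$, and so everywhere on $A^*$. Discard the null sets $A\setminus A^*$ for all $c$ and $I$, and do the same for $-f$.

For a remaining $x$, suppose that $f(x+\gamma_t)<c'<c$ for some $t\in I$, with $c'$ rational. Then the Borel set $\{t\in I:f(x+\gamma_t)<c'\}$ is not meagre, so it is residual in a rational subinterval. By the statement for $-f$, we have $f(x+\gamma_t)\le c'$ on the whole subinterval. □

The next lemma says that a typical path meets the crosses centred on a set before it meets the set itself.

**Lemma 3.** *Let $E,V\subset\mathbb R^n$ be Borel sets, $\delta>0$, and $E+[-\delta,\delta]e_i\subset V$ for all $i$. Then a.s. every $t>0$ in the closure of $\{s:\xi_s\in E\}$ is a limit of times $s<t$ with $\xi_s\in V$.*

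*Proof.* Fix a rational $r\ge0$. Let $\tau$ and $\sigma$ be the infima of the times $s\ge r$ at which $\xi_s\in E$ and $\xi_s\in V$, respectively. It suffices to show that the event $r<\sigma=\tau<\infty$ is null.

Let $Z$ be the union of $E$ and the set of points from which the process, with probability one, meets $E$ at arbitrarily small positive times. By the strong Markov property and Blumenthal's zero-one law, a.s. on $\{\tau<\infty\}$,
$$\xi_\tau\in Z,\qquad \xi_s\notin Z\ \text{ for all rational } s\in(r,\tau).\tag{1.2}$$
Fix a path $\gamma$ for which this holds for almost every $x$. Let $A$ be a Borel set of points $x$ with $r<\sigma(x)=\tau(x)<\infty$.

If $x,x'\in A$ and $x'-x\in[-\delta,\delta]e_i$, then $\tau(x')=\sigma(x')\le\tau(x)$. By symmetry, $\tau(x')=\tau(x)$. Thus $\{x\in A:\tau(x)\in\tau(D)\}$ is separately closed in $A$. By Lemma 1(a), $\tau$ takes only countably many values on $A$ outside a null set.

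If $A$ has positive measure, then $\tau$ equals a constant $t_0$ on a set $A'\subset A$ of positive measure. By (1.2), the sets $A'+\gamma_{t_0}$ and $A'+\gamma_s$ are almost disjoint for all rational $s\in(r,t_0)$. This is impossible as $s\uparrow t_0$. □

*Proof of Theorem 1.* Composing $f$ with the map $(t_i)\mapsto x+\sum t_iv_i$, we may assume that $\mathbf E=\mathbb R^n$ and $v_i=e_i$. After subtracting $(\alpha-\varepsilon)x_n$, it suffices to prove monotonicity in the direction $v$ when $\sum f'_-(x;e_i)>0$. Multiplying by a smooth cutoff, we may also assume that $f$ is separately continuous on $\mathbb R^n$ and satisfies the hypotheses in a convex neighbourhood $X$ of the given segment.

Write points as $y+tv$, with $y\in H=\{x_n=0\}$, and put $\varphi_y(t)=f(y+tv)$. Then $e_i=y_i+\delta_{in}v$, where $y_i\in H$ and $\sum y_i=0$.

For $j\in\mathbb N$ and $p\in\mathbb Q^n$ with $\sum p_i=0$, let $E=E(j,p)$ be the set of $x\in X$ such that
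$$|f(x\pm he_i)-f(x)|\le jh,\qquad f(x+he_i)\ge f(x)+(p_i+1/j)h$$
for all $i$ and $0<h\le1/j$. These countably many Borel sets cover $X$.

Fix such a set $E$ and a rational $b$, and put
$$T(y,c)=\sup\{t<b:\varphi_y(t)>c\}.$$
Let $G$ be the set of $(y,c)$ for which $-\infty<T(y,c)<b$ and there are $t_k\to T(y,c)$ with $y+t_kv\in E$ and $\liminf\varphi_y(t_k)\ge c$. For $(y,c)\in G$ and $0<h<\min\{1/j,\,b-T(y,c)\}$, the definition of $E$ gives
$$T(y+hy_i,\,c+hp_i)\ge T(y,c)+h\delta_{in}.\tag{1.3}$$

We claim that $G$ is null. Otherwise $T\le b-\varepsilon$ on a subset of positive measure, for some $\varepsilon>0$. For small $h$, this subset contains all vertices of some closed polygon with sides $h(y_1,p_1),\dots,h(y_n,p_n)$. Adding (1.3) around the polygon gives $0\ge h$, which proves the claim.

Now fix $y$ with the following properties, which hold for almost every $y$. For almost every $c$, the pair $(y,c)$ lies in none of the sets $G$. Lemma 2 holds on the line $y+\mathbb Rv$. Lemma 3 holds on this line for all pairs of sets $E\cap\{f<c_0\}$ and $\{f<c_1\}$, with rational $c_0<c_1$. Write $\varphi=\varphi_y$.

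Let $I$ be an open interval with $y+Iv\subset X$ on which $\varphi$ is not nondecreasing, and let $E$ be one of our sets. Denote by $Z$ the closure of $\{t:y+tv\in E\}$. We show that $I\setminus Z$ contains an interval $[s_1,s_2]$ with $\varphi(s_1)>\varphi(s_2)$.

Choose $t_1<t_2$ in $I$ and a nonexceptional $c$ with $\varphi(t_1)>c>\varphi(t_2)$. By Lemma 2, there is a rational $b\in I$, $b>t_1$, near which $\varphi<c$. Thus $T=T(y,c)\in[t_1,b)$. Since $(y,c)\notin G$, there are rationals $c_0<c_1<c$ and an open interval $I'\subset I\cap(-\infty,b)$ containing $T$ such that $\varphi(t)<c_0$ whenever $t\in I'$ and $y+tv\in E$. By Lemma 3, every point of $Z\cap I'$ is approached from the left by points where $\varphi<c_1$.

By Lemma 2, there is $s_1\in I'$ near which $\varphi>c$. Then $s_1<T$ and $s_1\notin Z$. If $Z$ meets $[s_1,T]$, choose $s_2$ with $\varphi(s_2)<c_1$ between $s_1$ and the first point of the intersection. Otherwise choose $s_2$ slightly larger than $T$. This gives the required interval.

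Enlarge it slightly and repeat the construction with each of the sets $E$ in turn. We obtain nested compact intervals, and a common point gives a point of $X$ lying in no set $E$. This is a contradiction.

Hence $f$ is nondecreasing on almost every line in $X$ parallel to $v$. For fixed $t>0$, the separately continuous function $f(x+tv)-f(x)$ is therefore nonnegative almost everywhere on $X\cap(X-tv)$, and so everywhere on that set. □

Baire [1, p. 118] asked whether a separately differentiable solution of $f_x+f_y=0$ must be a function of $x-y$. For two variables an affirmative answer is given by Maslyuchenko and Mykhaylyuk [11]. Related planar equations are treated in [2] and [4]. Applying Theorem 1 to $f$ and $-f$, we obtain the answer for any number of variables.

**Corollary 1.** *Let $f:\mathbb R^n\to\mathbb R$ have finite partial derivatives everywhere, and let $b\in\mathbb R^n$. If $\sum b_i\,\partial f/\partial x_i=0$ at every point, then $f$ is constant on every line parallel to $b$.*

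## 2. SUMS OF SECOND-ORDER DINI DERIVATIVES

As in [8], put
$$f''_-(x;u)=\liminf_{t\downarrow0}2t^{-2}\big(f(x+tu)-f(x)-tf'_-(x;u)\big).$$
Given vectors $u_1,\dots,u_m,v$, where $m\ge1$, let $L=\sum\partial_{u_i}^2+\partial_v$ and
$$\Lambda_hf(x)=h^{-2}\Big(\sum_{i=1}^m\big(f(x+hu_i)+f(x-hu_i)-2f(x)\big)+f(x+h^2v)-f(x)\Big).$$
The vectors may be linearly dependent, and $v=0$ is allowed. We denote by $\overline f$ the upper semicontinuous envelope of $f$.

The following theorem is our main result.

**Theorem 2.** *Let $u_1,\dots,u_m,v$ span $\mathbb R^N$, let $X\subset\mathbb R^N$ be open, and let $\alpha\in\mathbb R$. Suppose that $f:X\to\mathbb R$ is locally bounded, and that at every $x\in X$ it has finite Dini derivatives along $u_1,\dots,u_m,v$ and satisfies*
$$\liminf_{h\downarrow0}\Lambda_hf(x)\ge\alpha.\tag{2.1}$$
*Then $f=\overline f$ almost everywhere, and $Lf\ge\alpha$ in the sense of distributions.*

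**Remark 1.** Directly from the definitions, (2.1) holds if $f'_-(x;u_i)+f'_-(x;-u_i)\ge0$ for all $i$ and
$$\tfrac12\sum_{i=1}^m\big(f''_-(x;u_i)+f''_-(x;-u_i)\big)+f'_-(x;v)\ge\alpha,$$
with no term equal to $-\infty$.

Composition with a surjective linear map reduces the theorem to the following case, which we keep until the end of its proof:
$$N=n=m+1,\quad u_i=e_i,\quad v=e_n,\qquad L=\partial_1^2+\dots+\partial_m^2+\partial_n .$$

We take $\gamma_t=(\sqrt2B_t,t)$, so that $\xi$ has generator $L$. Let $P_t$ be its semigroup. Let $U\mu=\Gamma*\mu$ be its potential operator, where $\Gamma$ is the backward heat kernel and $-L\Gamma=\delta_0$. We use the usual augmented filtration $(\mathcal F_t)$, in which all martingales are continuous. In martingale arguments we give $x$ a Gaussian law and write $\mathsf P$, $\mathsf E$. This changes neither the null sets nor the conditional expectations given $\mathcal F_t$.

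Let $\mathcal S_+$ be the class of bounded Borel functions $w$ on $\mathbb R^n$ with $Lw\le0$ in distributions, taken modulo null sets. Put $\mathcal S=\mathcal S_+-\mathcal S_+$. Call a signed measure $\mu$ *admissible* if $U|\mu|$ is essentially bounded, and write $\|\mu\|$ for its total variation. We use the following standard facts.

**(i)** The admissible measures are exactly the measures $-Lw$ with $w\in\mathcal S$. The class $\mathcal S$ is stable under $w\mapsto w^+$ and under convolution with finite measures.

**(ii)** If $w\in\mathcal S$ and $\mu=-Lw$, then $w(\xi_t)$ has a right-continuous modification $w_t$ with left limits $w_{t-}$. There is a unique predictable process $D^\mu$ of finite variation, with $D^\mu_0=0$, such that $w_t+D_t^\mu$ is a martingale. It depends only on $\mu$, and linearly. If $\mu\ge0$, then $D^\mu$ is nondecreasing and $w_t\le w_{t-}$. If $q\in L^1\cap L^\infty$, then $Uq$ is bounded and continuous, and $dD_t^q=q(\xi_t)\,dt$.

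**(iii)** For admissible $\mu\ge0$ and Borel $\eta\ge0$, Revuz's formula [14] holds:
$$\int\eta\,d\mu=\int dQ\int_0^1\eta(\xi_t)\,dD^\mu_t .$$

These facts rest on the identity $w-P_hw=\int_0^hP_r\mu\,dr$ and on the Doob–Meyer decomposition [12, Chapter III]. To obtain (iii), integrate the identity against a smooth compactly supported $\eta$, sum over a partition of $[0,1]$ with step $h$, and let $h\to0$.

For $w\in\mathcal S$ and admissible $\kappa\ge0$, put
$$\kappa\langle w\rangle=\int dQ\int_0^1\mathbf 1_{\{w_{t-}>0\}}\,dD_t^\kappa .$$
The next lemma is a form of Kato's inequality. See [3] for the Laplacian.

**Lemma 4.** *Let $w\in\mathcal S\cap L^1$ and $\beta\ge0$. Suppose that $(\beta-L)w\le\kappa+\lambda$, where $\kappa,\lambda\ge0$ are finite admissible measures. Put $M=\kappa\langle w\rangle+\|\lambda\|$. Then $\beta\int w^+\le M$. If $\beta=0$, then $\|Lw^+\|\le2M$.*

*Proof.* By the Meyer–Tanaka formula [12, Section IV.7], the process $w_t^+-\int_0^t\mathbf 1_{\{w_{s-}>0\}}dw_s$ is nondecreasing. Hence
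$$dD_t^{-Lw^+}\le\mathbf 1_{\{w_{t-}>0\}}\,dD_t^{-Lw}\le\mathbf 1_{\{w_{t-}>0\}}\,dD_t^\kappa+dD_t^\lambda-\beta w^+(\xi_t)\,dt .$$
By (iii), $(\beta-L)w^+\le\nu$ for a positive measure $\nu$ of mass $M$. Since $w^+\in L^1$, testing with expanding cutoffs shows that the positive measure $\nu-(\beta-L)w^+$ has mass $M-\beta\int w^+$. Both claims follow. □

Define the average over a cross by
$$A_\rho w(x)=\frac1{2m+1}\int_0^1\Big(\sum_{i=1}^m\big(w(x+\rho he_i)+w(x-\rho he_i)\big)+w(x+\rho^2h^2e_n)\Big)dh .$$
With $a=1/(6m+3)$, we have
$$A_\rho w-w=a\rho^2\int_0^1 3h^2\,\Lambda_{\rho h}w\,dh.\tag{2.2}$$
From now on $\rho$ takes the values $1,1/2,1/3,\dots$

The following lemma takes the place of the second-order necessary condition for a maximum.

**Lemma 5.** *Let $g\in\mathcal S$ and $-Lg=\mu+\nu$, where $\mu\ge0$ and $\mu,\nu$ are mutually singular. Suppose that a.s., for $dD^\mu$-almost every $t$,*
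$$\liminf_{\rho\to0}\rho^{-2}(A_\rho g-g)_{t-}>0.\tag{2.3}$$
*Then $\mu=0$.*

*Proof.* We identify convolution operators with their kernels. Put $T=(I-A_\rho)/(a\rho^2)$ and $k=T\Gamma$.

Away from the origin, $\Gamma$ is smooth and $L\Gamma=0$. It has degree $-m$ under the parabolic dilations, whose homogeneous dimension is $m+2$. By (2.2) and Taylor's formula, $k$ decays with degree $-m-4$, so $k\in L^1$. Since $-Lk=T$, comparison of Fourier transforms at the origin gives $\int k=1$. By mollification,
$$Tw=-k*Lw\tag{2.4}$$
whenever $w$ is bounded and $Lw$ is a finite measure.

For $b>0$, put $\beta=b/\rho^2$, $\theta=1/(1+ab)$, and
$$R=(1-\theta)\sum_{j\ge0}\theta^jA_\rho^j,\qquad S=R-R*k .$$
Then $R$ is a probability measure and $RT=\beta(I-R)$. By dilation, $\|S\|$ does not depend on $\rho$.

We claim that $\|S\|\to0$ as $b\to0$. The measure $A_1^n$ dominates a positive multiple of the uniform distribution on a cube. Hence $A_1^j$ is a mixture of translates of convolution powers of that distribution, whose exponents tend to infinity in probability as $j\to\infty$. These powers are products of unimodal densities whose maxima tend to zero. Therefore $\|A_1^j-\delta_y*A_1^j\|\to0$ for each $y$. By dominated convergence,
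$$\|S\|\le\int|k(y)|\,\|R-\delta_y*R\|\,dy\to0 .$$
Fix $b$ such that $\|S\|\le1/2$.

Suppose that $\mu\ne0$. Choose a compact $K$ with $\mu(K)>0$ and $|\nu|(K)=0$. After multiplying $g$ by a positive constant, $\kappa=\mu|_K$ has mass one. Given $\varepsilon>0$, choose a bounded open $W\supset K$ such that
$$\mu_1:=(\mu+\nu)|_W=\kappa+\mu',\qquad\|\mu'\|\le\varepsilon .$$
Put $g_1=U\mu_1$ and $w=Tg_1=k*\mu_1\in\mathcal S\cap L^1$.

In $W$ the function $g-g_1$ is annihilated by $L$, and hence is smooth. Thus $T(g-g_1)\to0$ uniformly near $K$ as $\rho\to0$. We have $dD^\kappa\le dD^\mu$, and by (iii) the measure $dD^\kappa$ is carried by the times at which $\xi_t\in K$. By (2.3) and dominated convergence, we can fix $\rho$ with $\kappa\langle w\rangle\le\varepsilon$. Since
$$-Lw=T\mu_1\le(a\rho^2)^{-1}\big(\kappa+|\mu'|+A_\rho|\mu'|\big),$$
Lemma 4 gives
$$\|Lw^+\|\le6\varepsilon/(a\rho^2).\tag{2.5}$$

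Now consider
$$z=Rw+w^+-Rw^+\in\mathcal S\cap L^1 .$$
We have $z\le w^+$, so $\kappa\langle z\rangle\le\varepsilon$. Also $\int z=\int w\ge1-\varepsilon$. From (2.4) and $RT=\beta(I-R)$ we obtain
$$(\beta-L)Rw=\beta(I-S)\mu_1,\qquad(\beta-L)(w^+-Rw^+)=-(I-S)Lw^+ .$$
Consequently $(\beta-L)z=\beta\kappa+\lambda$, where $\lambda=\beta\mu'-\beta S\mu_1-(I-S)Lw^+$ is admissible. Lemma 4, applied with $\beta\kappa$ and $|\lambda|$, and inequality (2.5) give
$$1-\varepsilon\le\int z^+\le2\varepsilon+\frac{1+\varepsilon}2+\frac{9\varepsilon}{ab}.$$
This is false for small $\varepsilon$. □

We can now prove a maximum principle. For a Borel set $G$, let
$$\pi(x,c,G)=1-\mathsf P_x\big(\xi_{[0,t]}\subset G\text{ and }f(\xi_t)<c\text{ for some rational }t>0\big).$$

**Lemma 6.** *Let $f:\mathbb R^n\to[0,1]$ be separately continuous, and let $C_0$ be compact. Suppose that at every point of $C_0$ the function $f$ has finite Dini derivatives along $e_1,\dots,e_n$, and $\liminf_{h\downarrow0}\Lambda_hf>0$. Then, for every $c>0$,*
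$$f\le c+\pi(\cdot,c,C_0)\quad\text{almost everywhere.}\tag{2.6}$$

*Proof.* Call a Borel set $G\subset C_0$ *bad* if (2.6), with $G$ in place of $C_0$, fails for some $c>0$. A bad set is nonempty, and a larger set is again bad.

Every bad $G$ contains a compact bad set. Indeed, each event $\{\xi_{[0,t]}\subset G\}$ is, up to a null set, a countable union of compact sets of paths. Each of these sweeps out a compact subset of $G$ during $[0,t]$. So there are increasing compact sets $G_j\subset G$ with $\pi(\cdot,c,G_j)\downarrow\pi(\cdot,c,G)$ almost everywhere.

Let $E_j$ be the set of $x\in C_0$ such that
$$|f(x\pm he_i)-f(x)|\le jh,\qquad\Lambda_hf(x)\ge1/j$$
for all $i$ and $0<h\le1/j$. These Borel sets increase to $C_0$. It suffices to prove that if a compact set $C$ is bad, then so is $C\setminus E_l$ for every $l$. For if $C_0$ were bad, this would give nested nonempty compact sets whose intersection misses every $E_l$.

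Suppose, then, that $C$ is compact and bad with the constant $c$, and that $C\setminus E_l$ is not bad. Then no $C\setminus E_j$ with $j\ge l$ is bad.

*Step 1. A comparison function.* Let $O$ be a Borel set which agrees almost everywhere with
$$\{x:\mathsf P_x(f(\xi_t)<c\text{ for all small }t>0)=1\}.$$
By the Markov property, the zero-one law and Fubini's theorem, a.s., for almost every $t$,
$$\xi_t\in O\iff t\text{ is an interior point of }\{s:f(\xi_s)<c\}.\tag{2.7}$$
Let $\zeta=\inf\{t>0:\xi_t\notin C\}$, and put
$$\chi(x)=\mathsf E_x\exp\Big(-M\int_0^\zeta\mathbf 1_O(\xi_t)\,dt\Big),\qquad\psi=c+\chi .$$
By Lemma 2 and (2.7), $\lim_{M\to\infty}\chi\le\pi(\cdot,c,C)$ almost everywhere. Fix $M$ so large that $f>\psi$ on a set of positive measure.

Put $q=M\mathbf 1_{O\cap C}\,\chi$. The Markov property gives Kac's formula
$$\chi=1-Uq+e,\qquad e(x)=\mathsf E_x\int_\zeta^\infty q(\xi_t)\,dt=\mathsf E_x\,Uq(\xi_\zeta).$$
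Here $P_te\le e$, so $e\in\mathcal S_+$.

Let $F$ be the closure of the open set $\{t:\xi_t\notin C\}$. On this open set $\chi_t=1$, and $\chi_t$ has no upward jumps. Hence
$$\psi_{t-}=c+1\qquad(t\in F,\ t>0).\tag{2.8}$$

Moreover, $dD^{-Le}$ is carried by $F$. To see this, let $\zeta_s$ be the first exit time from $C$ after a rational time $s$. Since $e=Uq$ outside $C$, right continuity gives $e_{\zeta_s}=Uq(\xi_{\zeta_s})$. Thus $\mathsf E(e_{\zeta_s}\mid\mathcal F_s)=e_s$, and $D^{-Le}$ is constant on $[s,\zeta_s]$.

*Step 2. The least majorant.* We use the Snell envelope of optimal stopping theory (see [6]). The function $\varphi=(f-\psi)^+$ vanishes outside $C$. Let $p^j(x)=\sup\mathsf E_x\varphi(\xi_\tau)$, the supremum being over stopping times with values in $2^{-j}\{0,1,2,\dots\}$. These Borel functions increase to a function $p\ge\varphi$, and $P_tp\le p$ for dyadic $t$. Hence $p\in\mathcal S_+$. Put
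$$\mu=-Lp,\qquad g=\psi+p\ge f .$$
The function $p$ is positive on a set of positive measure and vanishes for large $x_n$. Therefore $\mu\ne0$.

We claim that a.s., for $dD^\mu$-almost every $t$,
$$\psi_{t-}<g_{t-}\le\limsup_{s\uparrow t}f(\xi_s).\tag{2.9}$$
Fix a dyadic $r$, and let $\tau_j\ge r$ be the optimal stopping times of the discrete problems started at time $r$. They exist because, for each starting point, the horizon is finite. Then
$$\mathsf E\big(p_{\tau_j}-\varphi(\xi_{\tau_j})\big)+\mathsf E\big(D^\mu_{\tau_j}-D^\mu_r\big)=\mathsf E\big(p(\xi_r)-p^j(\xi_r)\big)\to0 .$$
Both random variables on the left are nonnegative, so they tend to zero a.s. along a subsequence.

Suppose that $p_{t-}$ exceeds the upper limit of $\varphi(\xi_s)$ as $s\uparrow t$ through dyadic values. Then $p_s-\varphi(\xi_s)$ is bounded away from zero at the dyadic points of some $[r,t)$. Hence $\tau_j\ge t$ eventually along the subsequence, and $D^\mu_t=D^\mu_r$. Such times $t$ form a $dD^\mu$-null set.

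The set $\{t:p_{t-}=0\}$ is also $dD^\mu$-null, because a nonnegative supermartingale is absorbed at zero and the martingale part of $p_t$ is continuous. This proves (2.9).

*Step 3. Singularity.* By (2.8) and (2.9), $dD^\mu$ does not charge $F$. Since $\psi\ge c$, it does not charge the interior of $\{t:f(\xi_t)<c\}$ either. By Step 1, it is therefore singular to both $dD^{-Le}$ and $q(\xi_t)\,dt$. Thus the measure $\mu\wedge(-Le+q)$ has $D=0$, and it vanishes by (iii). Hence $\mu$ and $\nu=-L\psi=-Le-q$ are mutually singular.

*Step 4. The upper limit in (2.9) is controlled by $E_j$.* Let $j\ge l$, and let $\tau$ be a stopping time. We show that a.s. on the event $\{0<\tau<\infty,\ \tau\notin F,\ \xi_\tau\in E_j\}$,
$$\limsup_{s\uparrow\tau}f(\xi_s)\le\limsup_{s\to\tau,\ \xi_s\in E_j}f(\xi_s),\tag{2.10}$$
where $s=\tau$ is allowed on the right.

Fix rationals $0<c_0<c_1<c_2$. Let $\Omega_0\in\mathcal F_\tau$ be the part of the event on which the left side exceeds $c_2$ and the right side is less than $c_0$. Let $\Omega_\delta\subset\Omega_0$ be the part on which
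$$\xi_s\in C\setminus(E_j\cap\{f\ge c_0\})\quad\text{for }|s-\tau|\le\delta .$$
Then $\Omega_\delta\uparrow\Omega_0$ as $\delta\downarrow0$.

For rational $s>0$, let $H_s\in\mathcal F_s$ be the event that $s<\tau$ and $f(\xi_t)>c_2$ for all $t$ near $s$. Consider a path in $H_s\cap\Omega_\delta\cap\{\tau\le s+\delta\}$. Let $Z$ be the closure of the set of times it spends in $E_j\cap\{f<c_0\}$. Then $\tau\in Z$, and $s\notin Z$ by Lemma 3. Apply Lemma 3 at the first point of $Z$ after $s$, and then Lemma 2. We find a rational $t>s$ with $\xi_{[s,t]}\subset C\setminus E_j$ and $f(\xi_t)<c_1$.

Since $C\setminus E_j$ is not bad, it follows that a.s. on $H_s$,
$$\mathsf P(\Omega_\delta\mid\mathcal F_s)-\mathsf P(\tau>s+\delta\mid\mathcal F_s)\le1-\pi(\xi_s,c_1,C\setminus E_j)\le1-(c_2-c_1).\tag{2.11}$$

On $\Omega_0$, Lemma 2 gives rationals $s\uparrow\tau$ for which $H_s$ occurs. Along them the first term of (2.11) tends to $\mathsf P(\Omega_\delta\mid\mathcal F_\tau)$, by the continuity of martingales. The second term tends to zero. Indeed, for a rational $r\in(\tau,\tau+\delta)$ it is eventually at most $\mathsf P(\tau>r\mid\mathcal F_s)$, a continuous martingale which vanishes at $s=\tau$.

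Thus $\mathsf P(\Omega_\delta\mid\mathcal F_\tau)\le1-(c_2-c_1)$ on $\Omega_0$. As $\delta\downarrow0$, the left side tends to $\mathbf 1_{\Omega_0}$. Hence $\Omega_0$ is null, which proves (2.10).

*Step 5. Conclusion.* Apply Step 4 to the stopping times $\inf\{t:D_t^\mu\ge r\}$, and integrate over $r>0$. Together with (2.9), this shows that a.s., for $dD^\mu$-almost every $t$, there is $j\ge l$ such that
$$g_{t-}\le\limsup_{s\to t,\ \xi_s\in E_j}f(\xi_s).$$
By (2.2), $f\le A_\rho f-a\rho^2/j$ on $E_j$ for $\rho\le1/j$.

The function $A_\rho f$ is separately continuous, and $A_\rho f\le A_\rho g$. By Lemma 2, the upper limit of $A_\rho f(\xi_s)$ as $s\to t$, with $s=t$ allowed, can be computed along rational times. It is at most $(A_\rho g)_{t-}$, because $A_\rho g$ is the sum of a continuous function and an element of $\mathcal S_+$, so that its process has no upward jumps. Therefore
$$g_{t-}\le(A_\rho g)_{t-}-a\rho^2/j\qquad(\rho\le1/j).$$
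By Step 3 and Lemma 5, $\mu=0$. This contradicts Step 2. □

*Proof of Theorem 2.* After subtracting $(\alpha-\varepsilon)x_n$, it suffices to treat the case where $\alpha=0$ and (2.1) is strict. Fix a closed ball $C\subset X$, and let $\zeta$ be its exit time. Using a cutoff and an increasing affine change of values, we may assume that $f$ satisfies the hypotheses of Lemma 6 on $C$.

By Lemmas 6 and 2, for $c,r>0$ and almost every $x$,
$$f(x)\le c+\mathsf P_x(\zeta\le r)+\frac1r\int_0^r\mathsf P_x\big(f(\xi_t)\ge c\big)\,dt.\tag{2.12}$$
On a smaller concentric ball, replace $\mathsf P_x(\zeta\le r)$ by its supremum, which tends to zero with $r$. The last term is the convolution of $\mathbf 1_{\{f\ge c\}}$ with an integrable approximate identity. It is continuous, so the resulting inequality holds at every point, first for $f$ and then for $\overline f$. Letting $r\to0$ gives $\overline f\le c$ almost everywhere on $\{f<c\}$. Hence $f=\overline f$ almost everywhere.

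Next, suppose that $\eta$ is smooth, that $\overline f-\eta$ has a strict local maximum, equal to $0$, at $x_0$, and that $L\eta(x_0)<0$. Then $f-\eta$ satisfies the hypotheses on a small closed ball about $x_0$. Near the boundary of this ball it is less than some $c<0$. Apply Lemma 6 to $f-\eta$, normalized as above. The corresponding function $\pi$ vanishes inside the ball. So $f-\eta\le c$ almost everywhere inside the ball, and hence everywhere there. This contradicts $\overline f(x_0)=\eta(x_0)$.

Thus $L\overline f\ge0$ in the viscosity sense. The local sup-convolutions of $\overline f$ are semiconvex viscosity subsolutions which decrease to $\overline f$ (see [5]). They satisfy the inequality almost everywhere, and the singular parts of their Hessians are nonnegative. Hence they satisfy it in distributions, and so does $\overline f$. □

Applying Itô's formula to mollifications of these sup-convolutions and passing to the limit, we also obtain an averaged Taylor inequality. For general $\alpha$ and every $x$ in a closed ball $C\subset X$ with exit time $\zeta$, it reads
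$$\mathsf E_x\overline f(\xi_{t\wedge\zeta})-\overline f(x)\ge\alpha\,\mathsf E_x(t\wedge\zeta).\tag{2.13}$$

In the next two examples, $\Theta$ is a smooth convex function which vanishes on $(-\infty,0]$ and satisfies $0<\Theta(s)\le s$ for $s>0$.

**Example 1.** Local boundedness in Theorem 2 cannot be replaced by membership in every $L^p_{\rm loc}$, $p<\infty$, even for the Laplacian in $\mathbb R^3$.

Split $\mathbb N$ into consecutive blocks $(N_{j-1},N_j]$ with $2^{N_{j-1}}/N_j\to0$, and assign them cyclically to sets $M_1,M_2,M_3$. Let $\nu$ be the law of the point with coordinates $\sum_{l\in M_i}\epsilon_l2^{-l}$, where the $\epsilon_l$ are independent fair binary digits. Let $F$ be its support.

Balls of radius $r$ have $\nu$-measure $O(r)$, and $F$ is covered by $O(1/r)$ such balls. Hence the Newtonian potential $V$ of $\nu$ is $O(\log(2+1/\operatorname{dist}(x,F)))$, and it belongs to every $L^p_{\rm loc}$.

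If the $j$-th block lies in $M_i$, then $F+[-1,1]e_i$ is covered by $2^{N_{j-1}}$ tubes of width $2^{-N_j}$. Each has Newtonian capacity $O(1/N_j)$. So the compact set $Z=\bigcup_i(F+[-1,1]e_i)$ is polar. By Evans' theorem [10], $Z$ carries a measure $\omega$ of mass $1/2$ whose potential $W$ is infinite on $Z$.

Put $f=\Theta(V-W)$ off $Z$, and $f=0$ on $Z$. Then $0\le f\le V$, and $f$ vanishes near each point of $Z\setminus F$. So $f$ is smooth and subharmonic off $F$, and it vanishes on a cross about every point of $F$. Thus $\sum\partial_i^2f\ge0$ at every point.

If $V-W$ were bounded above near $Z$, it would extend subharmonically across $Z$. This would give $\omega\ge\nu$, which is false. So $f$ is essentially unbounded near $Z$, and $\Delta f\ge0$ fails in distributions.

**Example 2.** The equality $f=\overline f$ need not hold everywhere. In $\mathbb R^3$ let
$$W(x)=\sum_{i=1}^3\int_{-1}^1t^2|x-te_i|^{-1}dt .$$
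This superharmonic function equals $3$ at the origin and is infinite on the rest of the unit cross. Put $f=\Theta(4-W)$ off the cross and $f=0$ on it. Then $f$ is bounded and smooth in each variable, and $\sum\partial_i^2f\ge0$ everywhere. But $\overline f(0)=\Theta(1)>f(0)$.

We finish with some applications. Tolstov [17] proved that a bounded function of two variables which satisfies the Laplace equation at every point is harmonic; see also Rao [13]. Telyakovskii weakened boundedness to summability and relaxed the equation (see [15, 16]). These results concern the equation in the plane. Theorem 2 covers the inequality, and also the heat equation, in every dimension.

**Corollary 2.** *Let $f$ be locally bounded on an open set. Suppose that the partial derivatives written below exist and are finite at every point.*

(a) *If $\sum_i\partial^2f/\partial x_i^2\ge0$ everywhere, then $\overline f$ is subharmonic and $f=\overline f$ almost everywhere.*

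(b) *If $\partial f/\partial t=\sum_i\partial^2f/\partial x_i^2$ everywhere, then $f$ is of class $C^\infty$.*

*Proof.* Part (a) follows from Theorem 2 with $v=0$ and from (2.13). For (b), apply Theorem 2 to $f$ and $-f$. By hypoellipticity, $f$ agrees almost everywhere with a smooth function. By separate continuity, they agree everywhere. □

Since Theorem 2 concerns inequalities, it also applies to nonlinear equations.

**Corollary 3.** *Let $u_1,\dots,u_m,v$ span $\mathbb R^N$, and let $f$ be locally bounded on an open set. Suppose that the finite derivatives $\partial_{u_i}^2f$ and $\partial_vf$ exist everywhere and that, for a constant $K>0$,*
$$\Big|\sum_i\partial_{u_i}^2f+\partial_vf\Big|\le K\Big(1+\sum_i(\partial_{u_i}f)^2\Big)$$
*at every point. Then $f$ is jointly continuous.*

*Proof.* Pass to the coordinates used in the proof of Theorem 2. The one-variable chain rule gives $Le^{\pm Kf}\ge-K^2e^{\pm Kf}$ pointwise. So Theorem 2 applies locally to both functions $e^{\pm Kf}$. In particular, $\overline f$ agrees almost everywhere with the lower semicontinuous envelope $\underline f$.

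Fix $x$. By (2.13) for $e^{\pm Kf}$ and semicontinuity, $\overline f(\xi_t)\to\overline f(x)$ and $\underline f(\xi_t)\to\underline f(x)$ in $\mathsf P_x$-probability as $t\to0$. For almost every $t$, the two random variables coincide with probability one on $\{t<\zeta\}$. Hence $\overline f(x)=\underline f(x)$. □

**Remark 2.** Unlike the one-directional results of [8], Theorems 1 and 2 assume bounds on lower derivatives. We do not know whether bounds on upper derivatives would suffice. Variable leading coefficients, and general sums containing both second-order terms and several first-order terms, are not treated here.

## REFERENCES

1. Baire, R. Sur les fonctions de variables réelles. *Ann. Mat. Pura Appl.* (3), **3**, 1899, 1–123.
2. Banakh, T., V. Mykhaylyuk. Separately twice differentiable functions and the equation of string oscillation. arXiv:1104.5211.
3. Brezis, H., A. C. Ponce. Kato's inequality when $\Delta u$ is a measure. *C. R. Math. Acad. Sci. Paris*, **338**, 2004, 599–604.
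4. Bruckner, A. M., G. Petruska, D. Preiss, B. S. Thomson. The equation $u_xu_y=0$ factors. *Acta Math. Hungar.*, **57**, 1991, 275–278.
5. Crandall, M. G., H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, **27**, 1992, 1–67.
6. El Karoui, N. Les aspects probabilistes du contrôle stochastique. In: *Lecture Notes in Math.*, **876**, Springer, Berlin, 1981, 73–238.
7. Huang, L. R., K. F. Ng. On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney. *Math. Oper. Res.*, **22**, 1997, 747–753.
8. Ivanov, V. I. On lower bounds of the second-order Dini directional derivatives. *Annuaire Univ. Sofia Fac. Math. Inform.*, **96**, 2004.
9. Kechris, A. S. Classical descriptive set theory. Springer, New York, 1995.
10. Landkof, N. S. Foundations of modern potential theory. Springer, Berlin, 1972.
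11. Maslyuchenko, V. K., V. V. Mykhaylyuk. Solving of partial differential equations under minimal conditions. arXiv:1512.07759.
12. Protter, P. E. Stochastic integration and differential equations. Springer, Berlin, 2004, 2nd edition.
13. Rao, N. V. A note on Tolstov's theorem on harmonic functions in the plane. *Math. Scand.*, **78**, 1996, 178–182.
14. Revuz, D. Mesures associées aux fonctionnelles additives de Markov. I. *Trans. Amer. Math. Soc.*, **148**, 1970, 501–531.
15. Telyakovskii, D. S. A sufficient condition for the harmonicity of functions of two variables. *Mat. Zametki*, **86**, No 4, 2009, 628–640.
16. Telyakovskii, D. S. A sufficient condition for the harmonicity of a function of two variables satisfying the Laplace difference equation. *Trudy Inst. Mat. Mekh. UrO RAN*, **22**, No 4, 2016, 269–283.
17. Tolstov, G. P. On bounded functions satisfying Laplace's equation. *Mat. Sb. (N.S.)*, **29(71)**, No 3, 1951, 559–564.
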